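\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\e}{\epsilon}
\newcommand{\CP}{\mathbb{C}_{+}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}

\begin{document}

\title{Linear Nearest Neighbor Flocks with a Few Asymmetric Agents:\\ Exact Stability Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the asymptotic stability of a line of agents that follow a leader through linear, attracting, nearest neighbor couplings in position and velocity. Every agent has its own weights. Lyons and Veerman gave a stability theorem for equal position and velocity Laplacians and proportional position and velocity weights. They expected a single agent with asymmetric position coupling to destroy stability.

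We find exactly how much asymmetry can be allowed on the line. The main tool is a condition on the time constants of the couplings that is necessary and sufficient for stability at all coupling magnitudes. Suppose that $L$ agents weight the positions of their front and rear neighbors in the ratio $(1+\e):(1-\e)$, and that all other couplings are symmetric. With proportional weights, the flock is stable for every size, placement and choice of weights if and only if $|\e|\le\sqrt{L^2+1}-L$. With unrelated weights only $\e=0$ has this property. With identical weights and $L=1$ the exact range is $-0.948\ldots\le\e\le 0.775\ldots$. Outside each range we construct unstable flocks.
\end{abstract}

\section{Introduction}

A chain of masses joined by springs and dampers is stable whatever the masses are, because it can only lose energy. A platoon of vehicles obeys similar equations, but its forces come from controllers and need not be equal and opposite. A vehicle that divides its attention between its neighbors in one way for positions, and in another way for velocities, can feed energy into the platoon. We ask how many such vehicles a long platoon can contain.

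For identical agents, Cantos and Veerman \cite{CV} describe the transients on the line with the help of the periodic system, where stability forces symmetric position coupling. Baldivieso and Veerman \cite{BV} found necessary conditions for periodic strings with two or three types of agents. Lyons and Veerman \cite{LV} allowed any number of types. Their system is
\[
\ddot z=G_xL_xz+G_vL_v\dot z,
\]
where $L_x,L_v$ are nearest neighbor Laplacians and $G_x,G_v$ are positive diagonal matrices of weights. Their stability result, \cite[Theorem 3.2]{LV}, assumes $L_x=L_v$ and $G_v=\alpha G_x$. Their necessary condition, \cite[Theorem 2.7]{LV}, concerns a periodically repeated string, and one agent with asymmetric position coupling violates it. This led them to expect instability on the line as soon as one rear coupling is changed from $-1/2$ to $-1/4$. Their simulations showed it only with five or more altered agents \cite[Section 6]{LV}.

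The closest other work is that of Herman, Knorn and Ahl\'en \cite{HKA}. They allow distinct masses and link gains, with two asymmetry factors that are common to all vehicles. They prove stability when the forward velocity asymmetry is at least the forward position asymmetry and the damping gains do not increase along the string. They also give unstable examples. Hao and Barooah \cite{HB} study heterogeneity and asymmetry separately in a continuum model. Sufficient conditions for heterogeneous strings appear in \cite{LeV,KDAM}, and, when the vehicles also observe the leader, in \cite{MRS}. We know of no earlier necessary and sufficient condition of the kind proved here, and of no exact threshold for isolated asymmetric agents.

We work on the line with a leader, which is the setting of the simulations in \cite{LV}. All couplings are attracting, and stable means asymptotically stable. Call an agent an $\e$-agent if its position couplings are in the ratio $(1+\e):(1-\e)$, front to rear, and its velocity couplings are symmetric. Place one $\e$-agent among symmetric agents. The table gives the exact set of $\e$ for which the flock is stable for every size, every position of that agent, and all weights of the stated kind.
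\begin{center}
\begin{tabular}{lll}
weights & exact range & \\ \hline
arbitrary $G_x$ and $G_v$ & $\e=0$ & Corollary \ref{cor:indep}\\
arbitrary $G_x$, with $G_v=\alpha G_x$ & $|\e|\le\sqrt2-1$ & Corollary \ref{cor:L}\\
the same for all agents & $-0.948\ldots\le\e\le0.775\ldots$ & Theorem \ref{thm:ident}
\end{tabular}
\end{center}
The agent proposed in \cite{LV} has $\e=1/2$. So it never destabilizes a flock with identical weights, but it does destabilize some flocks with $G_v=\alpha G_x$.

In Section \ref{sec:system} we write the flock as a string of beads with complex lengths and masses. In Section \ref{sec:all} we prove the necessary and sufficient condition for stability at all coupling magnitudes. In Section \ref{sec:few} we deduce a sharp bound on the total mismatch between $L_x$ and $L_v$ that does not depend on the size of the flock. In Section \ref{sec:zero} we show how one agent changes the damping coefficient computed in \cite{LV}. Section \ref{sec:ident} treats identical weights, and Section \ref{sec:examples} returns to the experiment of \cite{LV}.

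The tools are classical. Strings of beads are treated in \cite{GK}. The sufficiency proof is a passivity argument with a frequency dependent rotation, in the spirit of \cite{LeV} and of the small phase theorem \cite{CWKQ}. The necessity proof isolates coefficients by Hurwitz's theorem, as is usual for polynomials with the half-plane property \cite{COSW}. The analogous question for first order systems, the D-stability of tridiagonal matrices, was settled in \cite{CDJ}.

\section{Linear Nearest Neighbor Systems on the Line}
\label{sec:system}

The leader has index $0$ and moves with constant velocity. Let $z_k$ be the deviation of agent $k$ from its place in the formation. For $k=1,\dots,N$,
\begin{equation}\label{eq:motion}
\ddot z_k=-g_x^{(k)}\bigl(z_k+\rho_{x,-1}^{(k)}z_{k-1}+\rho_{x,1}^{(k)}z_{k+1}\bigr)
-g_v^{(k)}\bigl(\dot z_k+\rho_{v,-1}^{(k)}\dot z_{k-1}+\rho_{v,1}^{(k)}\dot z_{k+1}\bigr).
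\end{equation}
Throughout the paper the weights $g_x,g_v$ are positive, every $\rho$ lies in $(-1,0)$, and $\rho_{x,-1}+\rho_{x,1}=\rho_{v,-1}+\rho_{v,1}=-1$. An agent is \emph{symmetric} if all four $\rho$'s equal $-1/2$. For $|\e|<1$, an \emph{$\e$-agent} has $\rho_{x,\mp1}=-(1\pm\e)/2$ and $\rho_{v,\pm1}=-1/2$.

We set $z_0=0$ and $z_{N+1}=z_N$, so the last agent omits its rear terms. The other standard choice, called the regular boundary condition in \cite{CV}, is the same as a symmetric last agent with doubled weights. The flock is \emph{stable} if all $2N$ eigenvalues have negative real part. It is \emph{unstable} if one of them lies in the open right half plane $\CP$.

For each agent define, suppressing the superscript,
\[
a_k=-g_x\rho_{x,-1},\qquad b_k=-g_x\rho_{x,1},\qquad
\tau_k=\frac{g_v}{g_x},\qquad
f_k=\tau_k\frac{\rho_{v,-1}}{\rho_{x,-1}},\qquad
r_k=\tau_k\frac{\rho_{v,1}}{\rho_{x,1}}.
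\]
We call $a_k,b_k$ the \emph{magnitudes}, and $f_k,r_k$ the front and rear \emph{time constants}. Any four positive numbers $a_k,b_k,f_k,r_k$ come from exactly one agent. The number $\tau_k$ is a convex combination of $f_k$ and $r_k$. The \emph{mismatch} of the agent is
\begin{equation}\label{eq:mu}
\mu_k=r_k-f_k=\tau_k\,\frac{\rho_{x,1}-\rho_{v,1}}{\rho_{x,1}\,\rho_{x,-1}}.
\end{equation}
It vanishes when the position and velocity couplings agree. An $\e$-agent has $\mu_k=2\tau_k\e/(1-\e^2)$.

Put $d_k=z_k-z_{k-1}$. For time dependence $e^{\nu t}$, equation \eqref{eq:motion} becomes
\begin{equation}\label{eq:eig}
\nu^2z_k=-a_k(1+f_k\nu)\,d_k+b_k(1+r_k\nu)\,d_{k+1}.
\end{equation}
We introduce \emph{lengths} $\ell_k$, \emph{masses} $m_k$, and two rational functions,
\[
\ell_k=\prod_{j<k}\frac{a_j}{b_j},\qquad m_k=\frac1{a_k\ell_k},\qquad
S_k(\nu)=\prod_{j<k}\frac{1+r_j\nu}{1+f_j\nu},\qquad W_k(\nu)=\frac{S_k(\nu)}{1+f_k\nu}.
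\]
Let $J_k=S_kd_k/\ell_k$. Multiplying equation \eqref{eq:eig} by $m_kW_k$ gives
\begin{equation}\label{eq:string}
z_k=z_{k-1}+\ell_kS_k^{-1}J_k,\qquad J_{k+1}=J_k+\nu^2m_kW_kz_k .
\end{equation}
Start this recursion from $z_0=0$, $J_1=1$, and put $D(\nu)=J_{N+1}$. This defines $D$ for all nonnegative vectors $\ell,m$, as a polynomial in their entries.

\begin{Proposition}\label{prop:string}
A number $\nu$ with $\re\nu\ge0$ is an eigenvalue if and only if $D(\nu)=0$, and $D(0)=1$. For given time constants, every pair of positive vectors $(\ell,m)$ gives the function $D$ of some flock. Every solution of \eqref{eq:eig} with $d_{N+1}=0$ satisfies
\begin{equation}\label{eq:energy}
\sum_{k=1}^N\frac{S_k}{\ell_k}|d_k|^2+\nu^2\sum_{k=1}^Nm_kW_k|z_k|^2=-J_1\bar z_0 .
\end{equation}
\end{Proposition}
\begin{proof}
A solution with $z_0=0$ is determined by $J_1=z_1$, and the condition at the tail is $J_{N+1}=0$. At $\nu=0$ the sequence $J_k$ is constant.

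The function $D$ is unchanged by the scaling $(\ell,m)\mapsto(R\ell,m/R)$. So we may take $\ell_1=1$, and then set $a_k=1/(m_k\ell_k)$ and, for $k<N$, $b_k=1/(m_k\ell_{k+1})$.

For \eqref{eq:energy}, multiply the second equation in \eqref{eq:string} by $\bar z_k$ and sum by parts.
\end{proof}

We will construct unstable flocks through limits. Suppose positive multiples of the functions $D$ of some flocks converge, locally uniformly in $\CP$, to a function that has a zero in $\CP$ but is not identically zero. By Hurwitz's theorem, all flocks far enough along the sequence are unstable. The zero will come from the following fact.

\begin{Proposition}\label{prop:mode}
Let $h$ be a real rational function with $h(0)>0$ and no zeros or poles in $\re\nu\ge0$. Let $\arg h$ be the continuous branch there that vanishes at $0$. If $\arg h(i\omega)>0$ for some $\omega>0$, then $1+t\nu^2h(\nu)$ has a zero in $\CP$ for some $t>0$.
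\end{Proposition}
\begin{proof}
Let $\nu=\omega e^{i\psi}$. As $\psi$ goes from $0$ to $\pi/2$, the angle $2\psi+\arg h(\nu)$ goes from $0$ to a value above $\pi$. It equals $\pi$ at some $\psi<\pi/2$. Take $t=1/|\nu^2h(\nu)|$ at that point.
\end{proof}

\section{Stability for All Magnitudes}
\label{sec:all}

For $\re\nu\ge0$, the continuous arguments of $S_k$ and $W_k$ are
\[
A_k(\nu)=\sum_{j<k}\bigl(\arg(1+r_j\nu)-\arg(1+f_j\nu)\bigr),\qquad
B_k(\nu)=A_k(\nu)-\arg(1+f_k\nu).
\]
They depend only on the time constants. On the imaginary axis they are sums of arctangents.

\begin{Theorem}\label{thm:phase}
Fix positive time constants $f_k,r_k$. If
\begin{equation}\label{eq:phase}
\max_{1\le k\le N}B_k(i\omega)\le\min_{1\le j\le N}A_j(i\omega)\qquad\text{for all }\omega>0,
\end{equation}
then the flock is stable for all positive magnitudes $a_k,b_k$. If \eqref{eq:phase} fails, then the flock is unstable for some positive magnitudes.
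\end{Theorem}
\begin{proof}
Assume \eqref{eq:phase}. Each function $A_j-B_k$ is bounded and harmonic in the open first quadrant, and continuous on its closure. It is zero on the real axis and nonnegative on the imaginary axis. By the maximum principle for bounded harmonic functions, it is nonnegative in the whole quadrant.

Suppose $\nu$ is an eigenvalue with $\re\nu\ge0$. After conjugation we may assume $\im\nu\ge0$. The eigenvector has $d_1=z_1\ne0$, and the right side of \eqref{eq:energy} is zero. This rules out real $\nu$, so $\psi=\arg\nu$ lies in $(0,\pi/2]$. Choose $c$ between $\max_kB_k(\nu)$ and $\min_jA_j(\nu)$. The numbers $A_k-c$ and $c-B_k$ are nonnegative, and their sum is $\arg(1+f_k\nu)\in(0,\psi)$. Multiply \eqref{eq:energy} by $e^{-ic}$. The coefficients of $|d_k|^2$ and $|z_k|^2$ now have the arguments
\[
A_k-c\in[0,\psi)\qquad\text{and}\qquad 2\psi-(c-B_k)\in(\psi,\pi].
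\]
So every term has nonnegative imaginary part. Since $A_1>c$ or $c>B_1$, one of the two terms with $k=1$ has positive imaginary part. This is a contradiction.

Now suppose $B_k(i\omega)>A_j(i\omega)$ for some $j,k,\omega$. By Proposition \ref{prop:mode} there is a $t>0$ for which $1+t\nu^2W_k/S_j$ has a zero in $\CP$. If $j\le k$, set $\ell_j=1$ and $m_k=t$, and set all other lengths and masses to zero. The recursion gives
\[
D=1+t\nu^2W_k/S_j .
\]
If $j>k$, set $\ell_j=1$, $m_k=t$ and $\ell_1=m_j=R$, and set the others to zero. Then $z_k=R$, $J_j=1+t\nu^2W_kR$ and $z_j=R+J_j/S_j$. Hence
\[
R^{-2}D=R^{-2}\bigl(J_j+\nu^2RW_jz_j\bigr)\longrightarrow\nu^2W_j\bigl(1+t\nu^2W_k/S_j\bigr)\qquad\text{as }R\to\infty.
\]
In both cases Hurwitz's theorem gives positive $(\ell,m)$ for which $D$ has a zero in $\CP$. Proposition \ref{prop:string} turns these into a flock.
\end{proof}

The theorem covers Newtonian chains, where $r_k=f_{k+1}$ and $B_k$ does not depend on $k$. It also covers the case $L_x=L_v$, where $r_k=f_k$ and $A_k=0$. So on the line the hypothesis $G_v=\alpha G_x$ of \cite[Theorem 3.2]{LV} can be dropped. Once it is dropped, the hypothesis $L_x=L_v$ is needed in every interior row.

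\begin{Corollary}\label{cor:indep}
Fix $N\ge2$ and all the couplings $\rho$. The flock is stable for all positive weights $g_x^{(k)},g_v^{(k)}$ if and only if $\rho_{x,1}^{(1)}\le\rho_{v,1}^{(1)}$ and $\rho_{x,1}^{(k)}=\rho_{v,1}^{(k)}$ for $1<k<N$. Otherwise some weights make it unstable.
\end{Corollary}
\begin{proof}
By \eqref{eq:mu}, the condition says that $\mu_1\le0$ and $\mu_k=0$ for $1<k<N$. At $\nu=i\omega$ it gives $B_1<A_2=\dots=A_N\le A_1$. Since $B_k<A_k$, condition \eqref{eq:phase} holds.

For the converse, note that the lengths are fixed, while the weights give arbitrary positive $m_j$ and $\tau_j$. Suppose the condition fails at $k<N$. Fix $\tau_k$ and let all other $\tau_j$ tend to zero. Put $\Lambda_j=\ell_1+\dots+\ell_j$ and $Q=(1+r_k\nu)/(1+f_k\nu)$. Then $\re Q>0$ for $\re\nu\ge0$, and $\im Q(i\omega)$ has the sign of $\mu_k$ for $\omega>0$.

If $\mu_k>0$, take $m_{k+1}=t$ and all other masses zero. Then $D=1+t\nu^2h$ with $h=\Lambda_kQ+\ell_{k+1}$.

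If $\mu_k<0$, then $k\ge2$. Take $m_{k-1}=t$, $m_{k+1}=R$ and all other masses zero. With $p=\ell_k+\ell_{k+1}/Q$ we get, as $R\to\infty$,
\[
R^{-1}D\longrightarrow\nu^2Q\,(\Lambda_{k-1}+p)(1+t\nu^2h),\qquad h=\bigl(\Lambda_{k-1}^{-1}+p^{-1}\bigr)^{-1}.
\]
In both cases $\re h>0$ for $\re\nu\ge0$, and $\im h(i\omega)>0$. Apply Proposition \ref{prop:mode} and Hurwitz's theorem.
\end{proof}

\section{$L_x$ and $L_v$ Differ in a Few Rows}
\label{sec:few}

We now assume that $g_v^{(k)}\ge\alpha g_x^{(k)}$ for a fixed $\alpha>0$. This leaves room for some mismatch. For an ordered list of agents, consider the condition
\begin{equation}\label{eq:list}
\Bigl|\sum_{n=j}^{k}\bigl(\arctan\omega r_n-\arctan\omega f_n\bigr)\Bigr|\le\arctan\omega\alpha
\qquad\text{for all }j\le k\text{ and all }\omega>0.
\end{equation}
Inserting or deleting symmetric agents has no effect on it. A simpler condition is
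\begin{equation}\label{eq:budget}
\sum_{\mu_k>0}\mu_k\le\alpha\qquad\text{and}\qquad\sum_{\mu_k<0}|\mu_k|\le\alpha .
\end{equation}

\begin{Theorem}\label{thm:budget}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] Suppose $\tau_k\ge\alpha$ for every agent. Then \eqref{eq:budget} implies \eqref{eq:list}, and \eqref{eq:list} implies that the flock is stable. If all nonzero mismatches have the same sign, the two conditions are equivalent.
\item[(b)] Prescribe the couplings $\rho$ of an ordered list of agents, each with $\tau_k=\alpha$, and suppose \eqref{eq:list} fails. Then one can insert finitely many symmetric agents, and choose all the weights with $G_v=\alpha G_x$, so that the flock is unstable.
\end{enumerate}
\end{Theorem}
\begin{proof}
Write $\phi(s)=\arctan\omega s$, and evaluate $A_k,B_k$ at $i\omega$.

(a) We have $\max(f_k,r_k)\ge\tau_k\ge\alpha$. Since $\phi$ is concave and $\phi(0)=0$, the ratio $\phi(s)/s$ decreases. So for $0<s\le s'$ with $s'\ge\alpha$,
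\[
0\le\phi(s')-\phi(s)\le(s'-s)\frac{\phi(s')}{s'}\le(s'-s)\frac{\phi(\alpha)}{\alpha}.
\]
Thus $\phi(r_k)-\phi(f_k)$ has the sign of $\mu_k$ and modulus at most $|\mu_k|\phi(\alpha)/\alpha$. This shows that \eqref{eq:budget} implies \eqref{eq:list}. For mismatches of one sign, the converse follows by letting $\omega\to0$ in the full sum.

Define $A_{N+1}$ by the same formula as the other $A_k$. Then
\begin{equation}\label{eq:AB}
B_k=A_k-\phi(f_k)=A_{k+1}-\phi(r_k)\le\max(A_k,A_{k+1})-\phi(\alpha).
\end{equation}
Condition \eqref{eq:list} says that any two of $A_1,\dots,A_{N+1}$ differ by at most $\phi(\alpha)$. So \eqref{eq:phase} holds.

(b) Put a symmetric agent with $\tau=\alpha$ before each listed agent and after the last one. Since \eqref{eq:list} fails, two of these symmetric agents, say $j$ and $k$, satisfy $A_k-A_j>\phi(\alpha)$ for some $\omega$. Then $B_k=A_k-\phi(\alpha)>A_j$. By Theorem \ref{thm:phase} and Hurwitz's theorem, $D$ has a zero in $\CP$ for a nonempty open set of positive $(\ell,m)$.

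The couplings $\rho$ dictate certain lengths $\ell_k^0$, which need not be of this kind. But the vectors $(n_k\ell_k^0/R)_k$, with positive integers $n_k$ and $R>0$, are dense among the positive vectors. By scaling, there are integers $n_k$ and positive masses for which the lengths $n_k\ell_k^0$ give a zero in $\CP$.

Insert $n_k-1$ more symmetric agents with $\tau=\alpha$ directly in front of agent $k$. Each has length $\ell_k^0$ and the same function $S$ as agent $k$. They do not change $\ell,S,W$ for the other agents. If their masses are zero, their only effect in \eqref{eq:string} is to replace $\ell_k^0$ by $n_k\ell_k^0$. The zero in $\CP$ persists when their masses are small and positive. Finally, choose the weights $g_x$ to produce the required masses, and set $g_v=\alpha g_x$.
\end{proof}

\begin{Corollary}\label{cor:L}
Fix $\alpha>0$ and $L\ge1$. Consider the flocks with $G_v=\alpha G_x$ in which $L$ agents are $\e$-agents and the others are symmetric. All of these flocks are stable if and only if
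\[
|\e|\le\sqrt{L^2+1}-L .
\]
Suppose instead that the $L$ agents have $\rho_{x,\pm1}=-1/2$ and $\rho_{v,\mp1}=-(1\pm\e)/2$. Then all of the flocks are stable if and only if $|\e|\le1/(2L)$.
\end{Corollary}
\begin{proof}
The mismatches are $2\alpha\e/(1-\e^2)$ in the first case and $-2\alpha\e$ in the second. Apply Theorem \ref{thm:budget}.
\end{proof}

Neither threshold depends on $\alpha$, so more damping does not raise it. The next Proposition shows that the instability can be made independent of the rest of the flock.

\begin{Proposition}\label{prop:local}
Every unstable flock can be extended at its ends, by symmetric agents with $\tau=\alpha$, to a block with the following property. There is a $\gamma>0$ such that, if any symmetric agents with any weights are put ahead of and behind the block, the resulting flock has an eigenvalue with $\re\nu\ge\gamma$. This remains true under sufficiently small changes of the weights in the block.
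\end{Proposition}
\begin{proof}
Number the given agents $1,\dots,N$. Choose a closed disk $\Delta\subset\CP$ with a zero of $D$ inside and none on its boundary. Replace the end conditions by
\[
\nu z_0=u_0(\nu)d_1,\qquad d_{N+1}=-\nu w_N(\nu)z_N ,
\]
where $u_0,w_N$ are analytic in $\CP$. If $u_0$ and $w_N$ are small enough on $\Delta$, Rouch\'e's theorem gives a nonzero solution for some $\nu\in\Delta$. The same holds after a small change of the weights. It remains to show that the added agents impose end conditions of this form.

A symmetric agent satisfies $d_{k+1}-d_k=\nu y_kz_k$, where $y_k=2\nu/(g_x^{(k)}+g_v^{(k)}\nu)$ has positive real part in $\CP$. Ahead of the given agents use the ratio $u_k=\nu z_k/d_{k+1}$, which is zero at the new leader. Behind them use $w_k=-d_{k+1}/(\nu z_k)$, which is zero at the new last agent. These satisfy
\[
u_k=\Bigl(y_k+\frac1{\nu+u_{k-1}}\Bigr)^{-1},\qquad
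w_{k-1}=\Bigl(\nu+\frac1{y_k+w_k}\Bigr)^{-1}.
\]
By induction both are analytic in $\CP$ with nonnegative real part, and $|u_k|\le1/\re y_k$, $|w_k|\le1/\re\nu$.

One agent with very small weights, directly ahead of agent $1$, therefore makes $u_0$ small on $\Delta$. If the $n$ agents behind agent $N$ had $y_k=0$, we would have $w_N=w_{N+n}/(1+n\nu w_{N+n})$, and so $|w_N|\le1/(n\re\nu)$. The pair $(\nu,w_{N+n})$ stays in a fixed compact set. By continuity, $|w_N|\le2/(n\re\nu)$ on $\Delta$ once these $n$ agents have large enough weights, whatever follows them. Take $n$ large.
\end{proof}

For example, let the $g_x^{(k)}$ be independent with a common law whose support is $(0,\infty)$, and let $G_v=\alpha G_x$. Put one $\e$-agent in the middle of an otherwise symmetric flock. If $|\e|\le\sqrt2-1$, the flock is always stable. If $|\e|>\sqrt2-1$, then for large $N$ it is unstable with a probability and a growth rate that are bounded below independently of $N$.

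A stable flock can still amplify the motion of its leader exponentially in $N$ \cite{TVS}. For a fixed set of asymmetric agents strictly inside the bound \eqref{eq:budget}, the amplification is at most linear, as it is for identical symmetric agents \cite{VST}.

\begin{Proposition}\label{prop:harm}
Fix finitely many agents with $\tau_k\ge\alpha$ for which both inequalities in \eqref{eq:budget} are strict. Place them anywhere among symmetric agents that have $\tau_k\ge\alpha$ and weights in a fixed compact subset of $(0,\infty)^2$. There is a constant $C$, independent of $N$, $\omega$ and the arrangement, such that the steady response to $z_0=e^{i\omega t}$ satisfies $\max_k|z_k|\le CN$.
\end{Proposition}
\begin{proof}
Take $\nu=i\omega$ with $\omega>0$, and $z_0=1$. The numbers $\ell_k$, $m_k$, $|S_k|$ and $(1+\omega)|W_k|$ lie between two positive constants. By \eqref{eq:AB} and the strict inequalities, $\min A_j-\max B_k\ge\eta\min(\omega,1)$ for a constant $\eta>0$. Let $c$ be the midpoint of this gap. Multiply \eqref{eq:energy} by $e^{-ic}$ and take imaginary parts. With Euclidean norms over $1\le k\le N$, we get
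\[
\min(\omega,1)\Bigl(\|d\|^2+\frac{\omega^2}{1+\omega}\|z\|^2\Bigr)\le C|J_1| .
\]
For $\omega\ge1$ this gives $\|z\|\le C$, because $J_1=d_1$. For $\omega\le1$ put $\mathcal E=\|d\|^2+\omega^2\|z\|^2$. Since $J_{N+1}=0$,
\[
|J_1|^2\le\sum_k|J_{k+1}-J_k|\bigl(|J_k|+|J_{k+1}|\bigr)\le C\omega^2\|z\|\,\|d\|\le C\omega\mathcal E .
\]
Hence $\mathcal E\le C/\omega$, and $|z_k|^2\le1+\|d\|(1+2\|z\|)\le C/\omega^2$. On the other hand, summing \eqref{eq:string} twice gives $\max|z_k|\le1+C\omega^2N^2\max|z_k|$. So $\max|z_k|\le2$ when $\omega N$ is below a fixed constant. Together these bounds cover all $\omega$.
\end{proof}

\section{Eigenvalues Near 0}
\label{sec:zero}

The unstable flocks above may have very unequal weights. To find examples with moderate weights we expand near $\nu=0$. Take a sequence of independent pairs $(g_x,g_v)$ with a common law of compact support in $(0,\infty)^2$. The law may be a point mass. Put
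\[
c_1=\bigl(2\,\E(1/g_x)\bigr)^{-1/2},\qquad
\bar\tau=\frac{\E(g_v/g_x^2)}{\E(1/g_x)},\qquad c_2=\tfrac12c_1^2\bar\tau .
\]
The numbers $c_1,c_2$ are the coefficients of \cite[Section 5]{LV}. There a mode with wave number $\kappa/N$ has $\nu\approx\pm ic_1\kappa/N-c_2\kappa^2/N^2$.

Fix $K>0$ and $x\in(0,1)$. In the flock of size $N$, one agent with fixed parameters $a,b,f,r$ and mismatch $\mu=r-f$ has position $k_N$, where $k_N/N\to x$. Every other agent $k$ is symmetric. Its weights are the $k$th pair if $k<k_N$, and the $k$th pair divided by $K$ if $k>k_N$.

\begin{Theorem}\label{thm:slow}
Let $\kappa>0$, $U=\kappa x$ and $V=\kappa\sqrt K(1-x)$. Suppose that
\[
\tan U\tan V=\frac{a}{b\sqrt K},\qquad\text{and put}\qquad H=\frac U{\sin2U}+\frac V{\sin2V}.
\]
Then $H\ne0$. With either boundary condition, almost surely the flocks just described have eigenvalues $\nu_N$ with
\[
N\im\nu_N\to c_1\kappa,\qquad N^2\re\nu_N\to-c_2\kappa^2\Bigl(1-\frac{\mu}{\bar\tau H}\Bigr).
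\]
\end{Theorem}
\begin{proof}
The two tangents have the same sign. So do $\sin2U$ and $\sin2V$, and therefore $H\neq0$.

In equation \eqref{eq:eig} replace $\nu^2$ by $-\lambda/N^2$, and replace $\nu$ on the right by $\xi$. We treat $\lambda$ and $\xi$ as independent variables, with $\xi$ in a small fixed disk about $0$. Put $p_k=Nd_{k+1}$, and let $q_k(\xi)=2/(g_x+\xi g_v)$ for the $k$th pair. Then $z_k=z_{k-1}+p_{k-1}/N$, and
\[
p_k=p_{k-1}-\frac\lambda Nq_k(\xi)z_k\quad(k<k_N),\qquad
p_{k}=\frac{a(1+f\xi)}{b(1+r\xi)}\,p_{k-1}+O(1/N)\,z_k\quad(k=k_N).
\]
For $k>k_N$ the first formula holds with $Kq_k$ in place of $q_k$. Start from $(z_0,p_0)=(0,1)$ and put $F_N(\lambda,\xi)=p_N$. By Gronwall's inequality, $(z_k,p_k)$ is bounded uniformly in $k$ and $N$ for bounded $\lambda$. So the $F_N$ are analytic and locally uniformly bounded. They are real for real arguments.

Let $M(\xi)=\E\,q_k(\xi)$. By the strong law of large numbers, almost surely and for every rational $\xi$ in the disk,
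\[
\max_{n\le N}\Bigl|\sum_{k\le n}\bigl(q_k(\xi)-M(\xi)\bigr)\Bigr|=o(N).
\]
The increments of $z_k$ are $O(1/N)$. Summation by parts therefore shows that replacing $q_k$ by $M$ changes the summed recursion by $o(1)$. Doubling the weights of the last agent changes it by $O(1/N)$. By Gronwall's inequality, the solution converges to that of $z''=-\lambda Mz$ on $(0,x)$ and $z''=-\lambda KMz$ on $(x,1)$, with the above jump in $z'$ at $x$. Hence $F_N$ converges to
\[
F=\frac{a(1+f\xi)}{b(1+r\xi)}\cos\tilde U\cos\tilde V-\sqrt K\sin\tilde U\sin\tilde V,
\qquad \tilde U=x\sqrt{\lambda M},\quad\tilde V=(1-x)\sqrt{\lambda KM}.
\]
By Vitali's theorem the convergence is locally uniform in $(\lambda,\xi)$.

We have $M(0)=c_1^{-2}$ and $M'(0)/M(0)=-\bar\tau$. Near $(\lambda,\xi)=(c_1^2\kappa^2,0)$, the equation $F=0$ reads
\[
\log(\tan\tilde U\tan\tilde V)=\log\frac{a(1+f\xi)}{b\sqrt K(1+r\xi)} .
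\]
At that point the left side has derivative $H$ with respect to $\log(\lambda M)$, and the right side has derivative $-\mu$ with respect to $\xi$. So $F$ has a simple zero $\lambda(\xi)$ with
\[
\lambda(0)=c_1^2\kappa^2,\qquad\lambda'(0)=c_1^2\kappa^2(\bar\tau-\mu/H).
\]
For large $N$, the function $F_N$ has a unique nearby zero $\lambda_N(\xi)$. It is analytic on a fixed smaller disk, is real for real $\xi$, and converges uniformly to $\lambda(\xi)$. The map $\nu\mapsto(i/N)\sqrt{\lambda_N(\nu)}$ is a contraction near $0$. Its fixed point $\nu_N$ is an eigenvalue, and
\[
\nu_N=\frac iN\sqrt{\lambda_N(0)}-\frac{\lambda_N'(0)}{2N^2}+O(N^{-3}).
\]
The first term is purely imaginary and the second is real. The theorem follows.
\end{proof}

So a single agent changes the damping of the slow modes at leading order, however long the flock is.

\begin{Corollary}\label{cor:middle}
Let $K=1$ and $x=1/2$, and let the special agent be an $\e$-agent with $\e\ne0$ and $g_v/g_x=\tau_*$. Define $\kappa\in(\pi/2,\pi)\cup(3\pi/2,2\pi)$ by $\cos\kappa=-\e$. If
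\[
\bar\tau\kappa+2\tau_*\cot\kappa<0,
\]
then almost surely the flock is unstable for all large $N$.
\end{Corollary}
\begin{proof}
Here $\tan^2(\kappa/2)=(1+\e)/(1-\e)=a/b$ and $H=\kappa/\sin\kappa$. Also $\mu=-2\tau_*\cos\kappa/\sin^2\kappa$. So the hypothesis says that $\mu/H>\bar\tau$.
\end{proof}

\section{Identical Weights}
\label{sec:ident}

For identical weights the mode in Corollary \ref{cor:middle} is the worst case over all sizes, positions and frequencies. The function $\kappa+2\cot\kappa$ decreases strictly from a positive value to $-\infty$ on $(\pi/2,\pi)$, and again on $(3\pi/2,2\pi)$. Call its zeros in these intervals $\kappa_+=2.458\ldots$ and $\kappa_-=5.959\ldots$, and put
\[
\e_+=-\cos\kappa_+=0.7757\ldots,\qquad\e_-=-\cos\kappa_-=-0.9480\ldots .
\]

\begin{Theorem}\label{thm:ident}
Let all agents have the same weights $g_x,g_v>0$. Let one be an $\e$-agent and let the others be symmetric. With either boundary condition the following hold.
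\begin{enumerate}
\item[(a)] If $\e_-\le\e\le\e_+$, the flock is stable for every $N$ and every position of the $\e$-agent.
\item[(b)] Otherwise the flock is unstable for all large $N$ when the $\e$-agent has position $\lfloor N/2\rfloor$.
\end{enumerate}
\end{Theorem}
\begin{proof}
Part (b) is Corollary \ref{cor:middle} with $\tau_*=\bar\tau$.

We prove (a). The flock is stable at $\e=0$ by Theorem \ref{thm:phase}. The eigenvalues depend continuously on $\e$, and $0$ is never one of them. So it is enough to exclude an eigenvalue $\nu=-i\omega$, with $\omega>0$, for nonzero $\e\in[\e_-,\e_+]$. Suppose there is one, and write
\[
\sigma=1+\frac{g_v}{g_x}\nu=\frac{e^{-i\delta}}{\cos\delta},\qquad0<\delta<\frac\pi2 .
\]

\emph{Step 1: the eigenvalue equation.}
A symmetric agent satisfies $z_{j-1}+z_{j+1}=2z_j\cos\theta$, where $2\sin^2(\theta/2)=\omega^2/(g_x\sigma)$. The sine maps the half strip $0<s<\pi/2$, $y>0$ onto the open first quadrant. So we can choose $\theta/2=s+iy$ in this half strip with $\arg\sin(\theta/2)=\delta/2$. Then $\tan(\delta/2)=\tanh y/\tan s<y/s$, which gives
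\begin{equation}\label{eq:arg}
\delta/2<\arg\theta<\pi/2 .
\end{equation}
Let $k$ be the position of the $\e$-agent, and put $N'=N+1/2$. For the regular boundary condition, where $k<N$, put $N'=N$ instead. The eigenvector is a multiple of $\sin j\theta$ for $j\le k$, and a multiple of $\cos((N'-j)\theta)$ for $j\ge k$. The numbers $U=k\theta$ and $V=(N'-k)\theta$ are not real, so $z_k\ne0$ and
\[
z_{k-1}=z_k(\cos\theta-\sin\theta\cot U),\qquad z_{k+1}=z_k(\cos\theta+\sin\theta\tan V).
\]
The equation of agent $k$ is $(\sigma+\e)z_{k-1}+(\sigma-\e)z_{k+1}=2\sigma z_k\cos\theta$. It reduces to
\begin{equation}\label{eq:tan}
\tan U\tan V=\frac{\sigma+\e}{\sigma-\e}.
\end{equation}

\emph{Step 2: reduction to $U=V$.}
Both tangents lie in the upper half plane. The right side of \eqref{eq:tan} has argument in $(0,\pi/2)$ if $\e>0$, and in $(3\pi/2,2\pi)$ if $\e<0$. So both tangents lie in the open first quadrant if $\e>0$, and in the open second quadrant if $\e<0$. The tangent maps a half strip $\Sigma$ conformally onto this quadrant. It is given by $\im\zeta>0$ together with $0<\re\zeta<\pi/2$ in the first case, and $\pi/2<\re\zeta<\pi$ in the second.

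Subtract nonnegative multiples of $\pi$ from $U$ and $V$ to get $U_0,V_0\in\Sigma$. By \eqref{eq:arg} both have argument above $\delta/2$. Define a path $\zeta(t)$ in $\Sigma$ by
\[
\log\tan\zeta(t)=(1-t)\log\tan U_0+t\log\tan V_0,\qquad0\le t\le1 .
\]
We claim that $\arg\zeta(t)$ takes its minimum at an endpoint. If the path is not constant, then $\zeta'$ is a nonzero constant times $\sin2\zeta$. Differentiating gives
\[
(\log\zeta)''=(\zeta'/\zeta)^2\,(2\zeta\cot2\zeta-1).
\]
For $w$ in the open first quadrant, each term of the series
\[
w\cot w-1=\sum_{n\ge1}\frac{2w^2}{w^2-n^2\pi^2}
\]
has negative imaginary part. At a critical point of $\arg\zeta$ the number $\zeta'/\zeta$ is real and nonzero, so $(\arg\zeta)''<0$ there. This proves the claim.

Put $X+iY=2\zeta(1/2)$. Then $Y>X\tan(\delta/2)$, and $\tan^2\zeta(1/2)$ equals the right side of \eqref{eq:tan}.

\emph{Step 3: the contradiction.}
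The last equality says that $\cos(X+iY)=-\e/\sigma$. Its real and imaginary parts give
\[
\cos X\cosh Y=-\e\cos^2\delta,\qquad\sin X\sinh Y=\e\cos\delta\sin\delta .
\]
We have $\sinh Y>X\tan(\delta/2)$ and $\sin\delta<2\tan(\delta/2)$. So the second equation implies
\begin{equation}\label{eq:small}
X|\sin X|<2|\e| .
\end{equation}
By the first equation, $\cos X$ lies strictly between $0$ and $-\e$. If $0<\e\le\e_+$, then $X\in(0,\pi)$, and hence $X\in(\pi/2,\kappa_+)$. If $\e_-\le\e<0$, then $X\in(\pi,2\pi)$, and hence $X\in(3\pi/2,\kappa_-)$.

On either interval $X|\sin X|$ is concave, since its second derivative is $-2|\cos X|-X|\sin X|$. At the right endpoint it equals $2|\e_\pm|$. At the left endpoint it equals $\pi/2>2\e_+$ in the first case, and $3\pi/2>2|\e_-|$ in the second. Therefore $X|\sin X|\ge2|\e_\pm|\ge2|\e|$, which contradicts \eqref{eq:small}.
\end{proof}

\section{Examples}
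\label{sec:examples}

We return to the experiment of \cite{LV}, in which one agent has $\rho_{x,1}=-1/4$ and all other couplings are symmetric. This is an $\e$-agent with $\e=1/2$, so $a/b=3$ and $\mu=4\tau_*/3$. With identical weights the flock is stable by Theorem \ref{thm:ident}. Here are three choices of distinct weights that make it unstable.

The first can be checked by hand. Take $N=11$ and $G_v=G_x$. Let agent $10$ be the asymmetric one, and give agent $11$ the weight $g$. As the first ten weights tend to infinity, their masses tend to zero and
\[
D(\nu)\longrightarrow\frac{44\nu^3+(26+2g)\nu^2+5g\nu+3g}{g(1+\nu)(3+2\nu)} .
\]
By the Routh--Hurwitz test the cubic has roots in $\CP$ when $g<1/5$. For such $g$ the flock is unstable once the first ten weights are large enough.

The second uses the cars and trucks of \cite[Section 6]{LV}. There $G_v=10G_x$, and the weight of the fastest car is $50$ times that of the slowest truck. Put such cars in front, such trucks behind, and the asymmetric agent between the two groups. In Theorem \ref{thm:slow} take $K=50$ and $x=\sqrt{50}/(1+\sqrt{50})$, so that $U=V$. The smallest positive root of $\tan^2U=3/\sqrt{50}$ is $U=0.577\ldots$. This gives $H=1.262\ldots<4/3=\mu/\bar\tau$. So every sufficiently long convoy of this form is unstable.

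In the third, all the weights $g_x^{(k)},g_v^{(k)}$ are independent and uniform on $[1,12]$, as in one of the simulations in \cite{LV}. The asymmetric agent is in the middle. Here $\bar\tau=143/(24\log12)$ and $\kappa=2\pi/3$. Corollary \ref{cor:middle} applies when this agent has $\tau_*>\pi\bar\tau/\sqrt3=4.349\ldots$, an event of probability $0.0556\ldots$. Conditioning on its weights shows that, for all large $N$, the flock is unstable with probability at least $0.055$. The unstable mode found in this way grows at a rate of order $N^{-2}$. It needs on the order of $N$ oscillations of the flock to double in size, so a simulation of a few oscillations would not reveal it.

We have not determined the exact threshold for weights confined to a given bounded range. For $G_v=\alpha G_x$ and one agent with $\e>0$, it lies between $\sqrt2-1$ and $\e_+$. The second example shows that it is below $1/2$ when the weights may differ by a factor of $50$.

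\begin{thebibliography}{99}

\bibitem{BV} P. E. Baldivieso and J. J. P. Veerman. Stability conditions for coupled autonomous vehicles formations. arXiv:1902.06873.

\bibitem{CV} C. E. Cantos and J. J. P. Veerman. Transients in the synchronization of oscillator arrays. arXiv:1308.4919.

\bibitem{CDJ} D. Carlson, B. N. Datta and C. R. Johnson. A semi-definite Lyapunov theorem and the characterization of tridiagonal D-stable matrices. \emph{SIAM J. Algebraic Discrete Methods} 3, 1982.

\bibitem{CWKQ} W. Chen, D. Wang, S. Z. Khong and L. Qiu. A phase theory of multi-input multi-output linear time-invariant systems. \emph{SIAM J. Control Optim.} 62, 2024.

\bibitem{COSW} Y.-B. Choe, J. G. Oxley, A. D. Sokal and D. G. Wagner. Homogeneous multivariate polynomials with the half-plane property. \emph{Adv. Appl. Math.} 32, 2004.

\bibitem{GK} F. R. Gantmacher and M. G. Krein. \emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}. AMS Chelsea, 2002.

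\bibitem{HB} H. Hao and P. Barooah. Control of large 1D networks of double integrator agents: role of heterogeneity and asymmetry on stability margin. arXiv:1011.0791.

\bibitem{HKA} I. Herman, S. Knorn and A. Ahl\'en. Disturbance scaling in bidirectional vehicle platoons with different asymmetry in position and velocity coupling. \emph{Automatica} 82:13--20, 2017.

\bibitem{KDAM} S. Knorn, A. Donaire, J. C. Ag\"uero and R. H. Middleton. Passivity-based control for multi-vehicle systems subject to string constraints. \emph{Automatica} 50, 2014.

\bibitem{LeV} I. Lestas and G. Vinnicombe. Scalability in heterogeneous vehicle platoons. \emph{Proc. American Control Conference}, 2007.

\bibitem{LV} R. Lyons and J. J. P. Veerman. Linear nearest neighbor flocks with all distinct agents. \emph{Eur. Phys. J. B} 94, 2021. Numbering refers to arXiv:2102.09020.

\bibitem{MRS} J. Monteil, G. Russo and R. Shorten. On $\mathcal L_\infty$ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems. arXiv:1801.07564.

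\bibitem{TVS} F. M. Tangerman, J. J. P. Veerman and B. D. Sto\v si\'c. Asymmetric decentralized flocks. \emph{IEEE Trans. Automat. Control} 57:2844--2853, 2012.

\bibitem{VST} J. J. P. Veerman, B. D. Sto\v si\'c and F. M. Tangerman. Automated traffic and the finite size resonance. \emph{J. Stat. Phys.} 137:189--203, 2009.

\end{thebibliography}

\end{document}
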